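# Optimal Bases in m-term Approximation for Besov Classes with Mixed Smoothness in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$-term approximation of periodic functions that have mixed Besov smoothness $r>(1/p-1/2)_+$ in $L_p$ with respect to an unknown coordinate system. For unknown orthogonal axes and $1\le p<2$ we construct a one-parameter family of orthonormal bases. The $L_2$ approximation exponents of any Riesz basis are matched or exceeded, on all these classes at once, by a single member of the family. This determines the best exponent of a fixed basis, which is smaller than $r$ and equals $(1+\sqrt5)/4$ for $d=2$, $p=r=1$. No basis is optimal for all $p$ and $r$. For unknown smooth curvilinear coordinates, in contrast, one orthonormal basis is order-optimal in $L_2$ for all parameters, and we find the exact order. When the exponent exceeds $1$, a randomized greedy-type algorithm attains the same bounds in all $L_q$, $2\le q<\infty$, simultaneously.

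## 1. Introduction

A transform coder fixes its basis before it sees the function to be compressed. Its performance on a class $F$ is measured by

$$\sigma_m(F,\Phi)_q:=\sup_{f\in F}\sigma_m(f,\Phi)_q,\qquad \sigma_m(f,\Phi)_q:=\inf_{g\in\Sigma_m(\Phi)}\|f-g\|_q ,$$

where $\Sigma_m(\Phi)$ consists of the combinations of at most $m$ elements of $\Phi$. We work with complex functions on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, $d\ge2$, with normalized measure, and write $e_k(x)=e^{ik\cdot x}$.

Fix a smooth even function $0\le\eta\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\eta_0=\eta$ and $\eta_n(t)=\eta(2^{-n}t)-\eta(2^{1-n}t)$ for $n\ge1$. For an orthonormal basis $U=(u_1,\dots,u_d)$ of $\mathbb R^d$ and $s\in\mathbb Z_+^d$, let

$$\delta^U_sf:=\sum_k\prod_{i=1}^d\eta_{s_i}(k\cdot u_i)\hat f(k)e_k,\qquad \|f\|_U:=\big\|\big(2^{r|s|_1}\|\delta_s^Uf\|_p\big)_s\big\|_{\ell_\theta}.$$

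The set $MB^r_{p,\theta}(U)=\{f:\|f\|_U\le1\}$ is the Besov class with mixed smoothness along the axes $U$. For the standard axes we write $MB^r_{p,\theta}$.

Tensor product wavelets approximate $MB^r_{p,\theta}$ at the rate $m^{-r}$, up to logarithms [9, 16]. Building on Birgé and Massart [1], Ye and He [18] proposed a selection rule for such bases that uses no knowledge of $p,r,\theta$ or $q$. Their motive was that the class of the function is unknown in practice. Temlyakov [17] studied universal bases for anisotropic classes in the same spirit.

These methods still assume that the coordinates are known, and mixed smoothness does not survive a rotation. We determine what a basis can achieve without this knowledge. Put

$$\mathbf R^r_{p,\theta}:=\bigcup_UMB^r_{p,\theta}(U),\qquad \mathbf C^r_{p,\theta}:=\{f\circ\Gamma:\ f\in MB^r_{p,\theta},\ \Gamma\in\mathcal G\}.$$

Here $\mathcal G$ is any family of maps $\Gamma(x)=x+u(x)$, with $u$ periodic, such that:

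- $\|u'(x)\|\le1/2$ everywhere, and the $u$ are bounded in every $C^n$;
- every $u$ whose components are real trigonometric polynomials of degree one with sufficiently small coefficients occurs.

The classical lower bounds for arbitrary bases, due to Kashin [10] and Donoho [5], embed a cube in the class. The cubes in $MB^r_{p,\theta}$ only limit the exponent to $r$. The closest upper bounds concern curvelets [4] and $\alpha$-curvelets [8] on piecewise smooth images. In particular, Schäfer [13] compared the values of $\alpha$ for straight and curved edges. We find the rates of these systems on the classes above and prove that no Riesz basis does better.

## 2. Main Results

We write $a\ll b$ for $a\le Cb$, and $a\asymp b$ for $a\ll b\ll a$. Constants may depend on the fixed parameters, on $\mathcal G$ and on frame bounds, but never on $f,m,U,\Gamma$ or a scale. Throughout,

$$1\le p\le\infty,\quad 0<\theta\le\infty,\quad \gamma:=(1/p-1/2)_+,\quad \kappa:=r-\gamma>0 .$$

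For a sequence $c$, let $\sigma_m(c)$ be the $\ell_2$ norm left after deleting its $m$ largest entries. For a frame $\Phi$ of $L_2$ with bounds $A,B$, put

$$E_m(F,\Phi):=\sup_{f\in F}\sigma_m\big((\langle f,\varphi\rangle)_{\varphi\in\Phi}\big).$$

For an orthonormal basis this equals $\sigma_m(F,\Phi)_2$. For a Riesz basis with dual $\Phi^*$ we have $\sigma_m(F,\Phi)_2\asymp E_m(F,\Phi^*)$. Thus lower bounds for $E_m$ apply to all Riesz bases.

**The frame $\Psi_v$.** This is a periodic $\alpha$-curvelet system. Fix $v\in[1,d]$ and put $\alpha=(v-1)/(d-1)$ and $h_j=2^{(\alpha-1)j}$. Take smooth real radial functions $W_0,W$, supported in $|\xi|\le2$ and in $1/2\le|\xi|\le2$ respectively, with $W_0(\xi)^2+\sum_{j\ge1}W(2^{-j}\xi)^2=1$. For $j\ge1$ let $\Omega_j$ be a maximal $h_j$-separated subset of the unit sphere. For $\omega\in\Omega_j$ set

$$\chi_\omega(\xi)=\eta\Big(h_j^{-1}\Big|\frac{\xi}{|\xi|}-\omega\Big|\Big),\qquad W_{j,\omega}(\xi)=\frac{W(2^{-j}\xi)\chi_\omega(\xi)}{(\sum_{\omega'\in\Omega_j}\chi_{\omega'}(\xi)^2)^{1/2}} .$$

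For $j=0$ use one direction and the window $W_0$. We call $\nu=(j,\omega)$ a *tile* of scale $j$.

Choose $i$ with $|\omega_i|\ge d^{-1/2}$. Let $X_\nu\subset\mathbb T^d$ be the uniform grid with $16d\,2^j$ points along the $i$-th axis and $\lceil16d\,2^{\alpha j}\rceil$ along each other axis. Thus $|X_\nu|\asymp2^{vj}$. The system $\Psi_v$ consists of

$$\psi_\lambda(y)=|X_\nu|^{-1/2}\sum_kW_\nu(k)e_k(y-x),\qquad\lambda=(j,\omega,x),\quad x\in X_\nu .$$

Denote its index set by $\Lambda$, and put $\Theta f=(\langle f,\psi_\lambda\rangle)_{\lambda\in\Lambda}$.

**The basis $\mathcal B_v$.** Let $k_i=(2^i,0,\dots,0)$, $i\ge1$, and let $\Pi$ be the orthogonal projection onto the closed span of the $e_{k_i}$. Relabel these exponentials as $e_{\lambda,n}$, $\lambda\in\Lambda$, $n\ge1$, listing the pairs in nondecreasing order of $j(\lambda)+n$. On $\ell_2(\Lambda)$ define

$$S_0c=(1-\Pi)\sum_\lambda c_\lambda\psi_\lambda,\qquad S_nc=\sum_\lambda c_\lambda e_{\lambda,n}\quad(n\ge1),$$
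$$P=S_0^*S_0,\qquad I_n=S_nP+S_{n+1}(1-P)\quad(n\ge0).$$

The system $\mathcal B_v$ consists of the images of the coordinate vectors of $\ell_2(\Lambda)$ under all the $I_n$. By Lemma 1 below it is an orthonormal basis. So in $L_2$ the best algorithm keeps the $m$ largest coefficients. For $q>2$ we use the following one.

**Algorithm $A(m)$.** At scale $j$ divide $\mathbb T^d$ into $\lceil2^{\alpha j}\rceil^d$ equal cubes, called *cells*. A *packet* is the set of indices $(j,\omega,x)$ with fixed $j,\omega$ and with $x$ in one cell. Let $c=\Theta(1-\Pi)f$.

1. In each cell, rank the packets by decreasing $\ell_1$ norm of $c$. Let $\Lambda_{j,l}$ be the union, over the cells of scale $j$, of the packets with rank in $[2^l,2^{l+1})$. Let $a_{j,l}$ be the $\ell_1$ norm of $c$ on this set. Put $T_{j,l}=C_02^{l+vj}$, where the constant $C_0$ ensures $T_{j,l}\ge|\Lambda_{j,l}|$.
2. Put $K_{j,l}=\min\{T_{j,l},(a_{j,l}^2T_{j,l}/z^2)^{1/3}\}$. Here $z$ is the smallest number $2^i$, with integer $i\ge-m$, for which $\sum K_{j,l}\le m/4$.
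3. If $K_{j,l}=T_{j,l}$ or $a_{j,l}=0$, leave $c$ unchanged on $\Lambda_{j,l}$. Otherwise put $t_{j,l}=a_{j,l}/K_{j,l}$ and keep the entries of modulus at least $t_{j,l}$. Independently replace each smaller entry by $t_{j,l}c_\lambda/|c_\lambda|$ with probability $|c_\lambda|/t_{j,l}$, and by $0$ otherwise.

If $\tilde c$ is the resulting sequence, the output is

$$A(m)f:=I_0\tilde c+\sum_{i\le\sqrt m}\hat f(k_i)e_{k_i}.$$

Once $v$ is fixed, the algorithm uses nothing but $f$ and $m$.

Interpreting division by zero as $+\infty$, define

$$\beta_v(p,r):=\min\Big\{\frac rv,\ \frac{\kappa}{v-1},\ \kappa+\frac{\gamma v}{d},\ \frac{d\kappa}{d-v}\Big\}.\tag{1}$$

For $m\ge2$ put $L_\beta(m)=(\ln m)^{(1/p-1/\theta)_+}$ if $\beta=\gamma$, and $L_\beta(m)=1$ otherwise.

**Theorem 1.** *Let $1\le p<2$, $r>\gamma$, $v\in[1,d]$ and $\beta=\beta_v(p,r)$. Then*

$$\sigma_m(\mathbf R^r_{p,\theta},\mathcal B_v)_2+E_m(\mathbf R^r_{p,\theta},\Psi_v)\ll m^{-\beta}L_\beta(m).$$

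**Theorem 2.** *For every frame $\Phi$ there is one number $v\in[1,d]$ with the following property. For all $1\le p<2$, $r>\gamma$ and $\theta$, if $E_m(\mathbf R^r_{p,\theta},\Phi)=O(m^{-b})$, then $b\le\beta_v(p,r)$.*

**Theorem 3.** *Let $1\le p<2$ and $r>\gamma$. Put*

$$\beta^*=\frac{d+1}{d-1}\kappa,\quad v^*=\frac{2d}{d+1}\qquad\text{if } r\le\frac{2d\gamma}{d+1},$$
$$\beta^*=\frac{\kappa+\sqrt{\kappa^2+4\gamma r/d}}{2},\quad v^*=\frac r{\beta^*}\qquad\text{if } r>\frac{2d\gamma}{d+1}.$$

*Then $\beta^*<r$ and*

$$\sigma_m(\mathbf R^r_{p,\theta},\mathcal B_{v^*})_2\ll m^{-\beta^*}L_{\beta^*}(m),$$

*whereas every frame $\Phi$ satisfies*

$$\limsup_{m\to\infty}m^{\beta^*}E_m(\mathbf R^r_{p,\theta},\Phi)>0 .$$

*No frame attains the exponent $\beta^*$ for two pairs $(p,r)$ with different values of $\max\{r/\gamma,\,2d/(d+1)\}$.*

**Theorem 4.** *Let $1\le p\le\infty$, $r>\gamma$ and $\beta=\min\{2r/(d+1),\,2\kappa/(d-1)\}$. For every frame $\Phi$ and all $m\ge2$,*

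$$\sigma_m(\mathbf C^r_{p,\theta},\mathcal B_{(d+1)/2})_2\asymp m^{-\beta}L_\beta(m)\ll E_m(\mathbf C^r_{p,\theta},\Phi).$$

*The last constant depends on $\Phi$ only through its frame bounds.*

**Theorem 5.** *Let the class, $v$ and $\beta$ be as in Theorem 1, or as in Theorem 4 with $v=(d+1)/2$. Suppose $\beta>1$. For every $f$ in the class, with probability at least $1/2$, we have $A(m)f\in\Sigma_{Cm}(\mathcal B_v)$ and*

$$\|f-A(m)f\|_q\ll\sqrt q\,m^{-\beta}\qquad\text{for all }2\le q<\infty .$$

**Remark.** Take $d=2$ and $p=r=1$. Formula (1) gives $1/2$ for isotropic scaling, $2/3$ for parabolic scaling and $3/4$ for ridgelet scaling. The optimum over all Riesz bases is $(1+\sqrt5)/4$, at $\alpha=\sqrt5-2$. With the standard axes known, the exponent is $1$.

**Remark.** Since $\|\cdot\|_q\ge\|\cdot\|_2$, the exponents of Theorems 3 and 4 remain optimal in $L_q$, $2\le q<\infty$, whenever they exceed $1$. Theorem 3 leaves a logarithmic gap only when $r=2d\gamma/(d+1)$ and $\theta>p$. Theorems 2 and 3 concern one system used for all $m$, while Theorem 4 also covers orthonormal bases that depend on $m$. For redundant frames, the lower bounds concern the coefficients $\langle f,\varphi\rangle$, not arbitrary $m$-term combinations.

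## 3. Proofs of Main Results

For $\nu=(j,\omega)$, let $D_\nu$ dilate by $2^j$ along $\omega$ and by $2^{\alpha j}$ on $\omega^\perp$. Put $\varrho_\nu(y)=1+\min_{k\in\mathbb Z^d}|D_\nu(y+2\pi k)|$. A *bump at* $(j,\omega,x)$ is the periodization of $2^{vj/2}b(D_\nu(\cdot-x))$, with $b$ in a fixed bounded subset of the Schwartz space. Its modulus at $y$ is $\ll2^{vj/2}\varrho_\nu(y-x)^{-n}$ for every $n$.

A set of indices of one scale is *$N$-thin* if it meets at most $N$ packets in each cell.

**Lemma 1.** *$\Psi_v$ is a Parseval frame, and $\psi_\lambda$ is a bump at $\lambda$. For $R\ge1$,*

$$|\{x\in X_\nu:\varrho_\nu(y-x)\le R\}|\ll R^d,\qquad\sum_{x\in X_\nu}|\psi_{\nu,x}(y)|\ll2^{vj/2}.\tag{2}$$

*If $E$ is $N$-thin of scale $j$, then*

$$|E|\ll N2^{vj},\qquad\sum_{\lambda\in E}|\psi_\lambda(y)|^2\ll N2^{vj}.\tag{3}$$

*$\mathcal B_v$ is an orthonormal basis, and $e_{k_i}$ is a combination of $O(i)$ of its elements.*

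**Proof:** On the support of $W_\nu$ we have $|\xi|\le2^{j+1}$, and the component of $\xi$ orthogonal to $\omega$ has length at most $2^{\alpha j+2}$. Suppose that two integer points of the support give the same character on $X_\nu$, and let $k$ be their difference. Its distinguished $i$-th coordinate is a multiple of $16d\,2^j$, so it vanishes. Since $|\omega_i|\ge d^{-1/2}$, this gives $|k|\le8(1+\sqrt d)2^{\alpha j}$, so the other coordinates vanish too. Hence

$$\sum_{x\in X_\nu}|\langle f,\psi_{\nu,x}\rangle|^2=\sum_kW_\nu(k)^2|\hat f(k)|^2 .$$

Summing over $\nu$ gives Parseval's identity.

Write $\xi=D_\nu(t\omega+y)=2^j(t\omega+h_jy)$ with $y\perp\omega$. For $j\ge1$, on the support of $W_\nu$ the point $(t,y)$ is bounded, $t^2+h_j^2|y|^2\asymp1$, and $t\asymp1$ if $h_j$ is small. Thus $h_j^{-1}(\xi/|\xi|-\omega)$ has bounded derivatives in $(t,y)$. Only $O(1)$ directions $\omega'$ contribute to $W_\nu$, all within $4h_j$ of $\omega$. So the functions $W_\nu(D_\nu\cdot)$ are supported in a fixed ball and bounded in every $C^n$. By Poisson summation, $\psi_\lambda$ is a bump.

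In a translate of $\{|D_\nu x|\le1\}$, each coordinate of a grid point other than the $i$-th takes $O(1)$ values. These determine the $i$-th within $O(2^{-j})$. So the translate contains $O(1)$ grid points, and (2) follows.

A packet has $O(2^{(1-\alpha)j})$ elements. By (2) and the decay of bumps, a packet in the cell $Q$ contributes $\ll2^{vj}(1+2^{\alpha j}\operatorname{dist}(y,Q))^{-d-1}$ to the sum in (3). This proves (3).

The functions $(1-\Pi)\psi_\lambda$ form a Parseval frame of $\ker\Pi$. Hence $P$ is an orthogonal projection, and $S_0$ maps $P\ell_2$ isometrically onto $\ker\Pi$. Each $I_n$ is therefore an isometry onto $S_nP\ell_2\oplus S_{n+1}(1-P)\ell_2$. These spaces are mutually orthogonal and their sum is $L_2$, so $\mathcal B_v$ is an orthonormal basis.

Finally, $S_n=I_nP+I_{n-1}(1-P)$ for $n\ge1$. A column of $P$ of scale $j$ involves only the scales $j+O(1)$, and there are $\asymp2^{dj}$ indices of scale $j$. If $e_{k_i}=e_{\lambda,n}$, our ordering gives $2^{dj(\lambda)}\ll i$. The last assertion follows. ∎

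We next estimate a single block. Let $p<2$ and $\beta=\beta_v(p,r)$, and note that $\beta<r$. For each $s$ put $J=J(s)=\max_is_i$ and fix $i_0$ with $s_{i_0}=J$. Define

$$N_s=\prod_{i\ne i_0}2^{(s_i-\alpha J)_+},\qquad T_s=2^{vJ}N_s,\qquad M_s=\prod_{i\ne i_0}2^{|s_i-\alpha J|}=2^{vJ-|s|_1}N_s^2 .$$

With $\beta'=\min\{\beta,\gamma\}$ and $\beta''=(\beta-\gamma)_+$, put

$$w_s=2^{-\kappa|s|_1}M_s^{\beta'}T_s^{\beta''}.$$

Let $Z_s=T_s$ if $\beta\ge\gamma$, and $Z_s=M_s$ otherwise.

**Lemma 2.** *Let $f\in MB^r_{p,\theta}(U)$, $y_s=2^{r|s|_1}\|\delta^U_sf\|_p$ and $c^s=\Theta\delta_s^Uf$. Then $c^s$ is supported on $O(N_s)$ tiles of scales $J+O(1)$, and*

$$\|c^s\|_2\ll y_s2^{-\kappa|s|_1},\qquad\|c^s\|_p\ll y_s2^{-\kappa|s|_1}M_s^\gamma .\tag{4}$$

*Moreover $w_s\le1$, and for each $a>0$, uniformly in $l$,*

$$\sum_{J(s)=l}w_s^a\ll1,\qquad\sum_{2^l\le Z_s<2^{l+1}}w_s^a\ll1 .\tag{5}$$

**Proof:** For $J=0$ only $O(1)$ tiles occur. For $J\ge1$, the spectrum of the block satisfies $|k|\asymp|k\cdot u_{i_0}|\asymp2^J$. A tile meeting it has $j=J+O(1)$ and $|\omega\cdot u_i|\ll2^{s_i-J}+h_j$ for $i\ne i_0$.

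If $h_j$ is small, these directions lie in two caps $|\omega\cdot u_{i_0}|\ge c$. On each cap the projection onto $u_{i_0}^\perp$ is bi-Lipschitz, so a volume count gives $O(N_s)$ directions. If $h_j$ is not small, then $|\Omega_j|\ll1$.

The spectrum has $O(2^{|s|_1})$ points, so Nikol'skii's inequality gives the first bound in (4). Restrict $\Theta$ to the tiles just counted. Its norm from $L_2$ to $\ell_2$ is at most $1$. By (2), its norm from $L_1$ to $\ell_1$ is $\ll N_s2^{vJ/2}$. By interpolation, its norm from $L_p$ to $\ell_p$ is $\ll(2^{vJ}N_s^2)^\gamma$. This gives the second bound.

For $J\ge1$ we have $\log_2w_s=J\sum_{i\ne i_0}g(s_i/J)$, where

$$g(t)=\frac{\beta''v-\kappa}{d-1}-\kappa t+\beta'|t-\alpha|+\beta''(t-\alpha)_+$$

is convex. The numbers $(d-1)g(0)$ and $(d-1)g(1)$ equal

- $\beta v-r$ and $d\beta-d\kappa-\gamma v$, if $\beta\ge\gamma$;
- $\beta(v-1)-\kappa$ and $\beta(d-v)-d\kappa$, if $\beta\le\gamma$.

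By (1) they are nonpositive. Also $g(\alpha)=v(\beta''-\kappa)/(d-1)<0$. Convexity gives $g(t)\le-\varepsilon\min\{t,1-t\}$ on $[0,1]$ for some $\varepsilon>0$. Therefore

$$w_s\le2^{-\varepsilon\Delta_s},\qquad\Delta_s:=\sum_i\min\{s_i,J-s_i\}.$$

For given $J$ and $\Delta_s=n$ there are $O((1+n)^d)$ vectors $s$. This proves the first bound in (5).

For the second, group the $s$ by $i_0$ and by the vertex of $[0,1]^{d-1}$ nearest to $(s_i/J)_{i\ne i_0}$. Within one group, $\log_2Z_s=zJ+O(\Delta_s)$ for a constant $z\ge0$.

If $z>0$, then $l$ and $\Delta_s=n$ leave $O(1+n)$ values of $J$, and the bound follows. If $z=0$, then $Z_s=M_s$ and every coordinate of the vertex equals $\alpha$. In that case $g$ is bounded above by a negative constant on the half of $[0,1]$ containing $\alpha$. So $w_s\le2^{-cJ}$, and $w_s^a$ is summable over the whole group. ∎

**Lemma 3.** *If $f\in\mathbf R^r_{p,\theta}\cup\mathbf C^r_{p,\theta}$, then $|\hat f(k)|\ll|k|^{-r}$ for $k\ne0$, and*

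$$\sigma_{Cm}(f,\mathcal B_v)_2\ll\sigma_m(\Theta f)+m^{-r/v}.$$

**Proof:** The sum of the blocks with $J(s)=J$ has $L_1$ norm $\ll2^{-rJ}$. By Bernstein's inequality, its derivatives of order $n$ have $L_1$ norms $\ll2^{(n-r)J}$. Both bounds survive composition with $\Gamma$. Taking $n>r$, we get

$$|\hat f(k)|\ll\sum_J2^{-rJ}\min\{1,(2^J/|k|)^n\}\ll|k|^{-r}.$$

Since $c=\Theta f-\Theta\Pi f=S_0^*f$ lies in $P\ell_2$, we have $f=I_0c+\Pi f$. The sequence $\Theta e_{k_i}$ has norm one and occupies $O(1)$ tiles of scales $i+O(1)$. Hence $\sigma_m(\Theta\Pi f)\ll m^{-r/v}$.

By Lemma 1, the terms of $\Pi f$ with $i\le\sqrt m$ use $O(m)$ basis elements. The sum of the other terms has uniform norm $\ll2^{-r\sqrt m}$. ∎

**Proof of Theorem 1:** By Lemma 3 it suffices to bound $\sigma_m(\Theta f)$, where $\Theta f=\sum_sc^s$. We use Stechkin's inequality $\sigma_{\lfloor K\rfloor}(c)\le K^{-\gamma}\|c\|_p$, valid for $K>0$.

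Suppose $\beta\ne\gamma$, and let $\varepsilon=\min\{\beta,|\beta-\gamma|\}$. For both values $\tau=\beta\pm\varepsilon$,

$$\sigma_{\lfloor K\rfloor}(c^s)\ll w_sZ_s^{\tau-\beta}K^{-\tau}.\tag{6}$$

Indeed, if $\beta>\gamma$, the left side is $\ll w_sT_s^{-\beta}(T_s/K)^\gamma$ and vanishes for $K\ge CT_s$, while $\tau\ge\gamma$. If $\beta<\gamma$, it is $\ll w_sM_s^{-\beta}\min\{1,(M_s/K)^\gamma\}$, while $0\le\tau\le\gamma$.

Put $x_s=w_s\min\{Z_s/m,\,m/Z_s\}^{\varepsilon}\le1$ and $K_s=mx_s^{1/(4\beta)}$. By (5), $\sum_sx_s^a\ll1$ for each $a>0$, so $\sum_s K_s\ll m$. Apply (6) with $\tau=\beta+\varepsilon$ when $Z_s\le m$, and with $\tau=\beta-\varepsilon$ otherwise. Since $\tau\le2\beta$,

$$\sigma_{Cm}(\Theta f)\le\sum_s\sigma_{\lfloor K_s\rfloor}(c^s)\ll m^{-\beta}\sum_sx_s^{1/2}\ll m^{-\beta}.$$

Now suppose $\beta=\gamma$. The blocks with $J>C\ln m$ have total $\ell_2$ norm $\ll m^{-\gamma}$. Each scale is met by $O(1)$ values of $J$. So (4), (5) and Hölder's inequality give

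$$\Big\|\sum_{J(s)\le C\ln m}c^s\Big\|_p\ll\Big(\sum_{J\le C\ln m}\ \max_{J(s)=J}y_s^p\Big)^{1/p}\ll L_\gamma(m).$$

Stechkin's inequality completes the proof. ∎

For the lower bounds, fix a frame $\Phi$ with bounds $A,B$. Note that $\|\varphi\|_2^2\le B$ for $\varphi\in\Phi$. We use the functional

$$H(f,t):=\sum_\varphi\min\{|\langle f,\varphi\rangle|^2,t^2\}\le mt^2+\sigma_m\big((\langle f,\varphi\rangle)_\varphi\big)^2 .\tag{7}$$

We also need two probabilistic facts. For independent random signs $\epsilon_i$, the Paley–Zygmund inequality gives

$$\mathbb E\min\Big\{\Big|\sum\epsilon_ia_i\Big|^2,t^2\Big\}\gg\min\Big\{\sum|a_i|^2,t^2\Big\}.\tag{8}$$

If $Y$ is a sum of independent variables with values in $[0,C]$, where $C\ge1$, and $\mathbb EY\le C$, then

$$\mathbb E\min\{Y,1\}\ge\mathbb EY/(8C).\tag{9}$$

This follows from $\mathbb EY^2\le2C\,\mathbb EY$ and $4C\min\{Y,1\}\ge Y-Y^2/(4C)$.

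Fix a smooth $0\le\zeta\le1$, supported in $[1,4]$ and equal to $1$ on $[2,3]$. For $N$ a power of two put

$$g_N(t)=N^{-1/2}\sum_n\zeta(n/N)e^{int}.$$

Then $1\le\|g_N\|_2\ll1$, and $|g_N(t)|\ll N^{1/2}(1+N|t|)^{-2}$ for $|t|\le\pi$.

The next lemma is the main step. A single number, measuring how well $\Phi$ compresses spikes, controls all four terms of (1).

**Lemma 4.** *For each $N$ there is a number $0<V\ll N^d$, depending only on $\Phi$ and $N$, with the following property. For all $1\le p<2$, $r>\gamma$ and $\theta$, the numbers $E_m=E_m(\mathbf R^r_{p,\theta},\Phi)$, $m\ge0$, satisfy*

- *(a) $E_m\gg N^{-d\kappa}$ for $m\le cN^d/V$;*
- *(b) $E_m\gg N^{-d\kappa}\lceil V\rceil^{-\gamma}$ for $m\le cN^d$;*
- *(c) $E_m\gg N^{-r}$ for $m\le cV$;*
- *(d) $E_m\gg N^{-\kappa}$ for $m\le cV/N$.*

**Proof:** *An uncertainty principle.* Call a random function $f$ admissible if $\|f\|_2\ll1$ and

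$$N^d\,\mathbb E|\langle u,f\rangle|^2=\sum_k\ell(k)|\hat u(k)|^2\qquad(u\in L_2),$$

where $0\le\ell\ll1$ everywhere and $\ell\gg1$ on $[2N,3N]^d$. Let $f_1,f_2$ be admissible, with $|\langle f_1,f_2\rangle|\le\mu$ for all pairs of realizations. We claim that for all $t_1,t_2>0$,

$$1\ll\frac{\mu}{t_1t_2}+\big(\mathbb EH(f_1,t_1)\big)^{1/2}+\big(\mathbb EH(f_2,t_2)\big)^{1/2}.\tag{10}$$

The operators $\mathcal S_ia=N^{d/2}\mathbb E(af_i)$ are bounded from square integrable random variables to $L_2$, because $\mathcal S_i\mathcal S_i^*$ is the Fourier multiplier $\ell_i$. For $\varphi\in\Phi$ put $a_i=\langle\varphi,f_i\rangle$. Then $\|a_i\|_2^2\ll N^{-d}$ and $\sum_\varphi\|a_i\|_2^2\ll1$. The lower frame bound gives

$$\sum_\varphi\langle\mathcal S_1a_1,\mathcal S_2a_2\rangle=N^{-d}\sum_k\ell_1(k)\ell_2(k)\sum_\varphi|\hat\varphi(k)|^2\gg1 .$$

Split $a_i=a_i'+a_i''$, where $a_i'=a_i1_{\{|a_i|>t_i\}}$. Since $\|a_i'\|_1\le\|a_i\|_2^2/t_i$,

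$$|\langle\mathcal S_1a_1',\mathcal S_2a_2'\rangle|\le N^d\mu\|a_1'\|_1\|a_2'\|_1\ll\frac{\mu}{t_1t_2}\|a_1\|_2^2 .$$

The remaining terms are $\ll\|a_1''\|_2\|a_2\|_2+\|a_1\|_2\|a_2''\|_2$, and $\sum_\varphi\|a_i''\|_2^2\le\mathbb EH(f_i,t_i)$. Summing over $\varphi$ and applying the Cauchy–Schwarz inequality proves (10).

*Three admissible functions.* The first is the spike $G_x(y)=\prod_ig_N(y_i-x_i)$, with $x$ uniform on $\mathbb T^d$. It has $\|G_x\|_p\ll N^{-d\gamma}$. The operators $\delta^U_s$ are uniformly bounded on $L_p$, so a combination $f$ of spikes has Besov norm $\ll N^{dr}\|f\|_p$ in the standard axes.

The second is $e_k$, with $k$ uniform in $[2N,3N]^d\cap\mathbb Z^d$. It satisfies $|\langle G_x,e_k\rangle|\le N^{-d/2}$. If $u_1=k/|k|$, then $\|e_k\|_U\ll N^r$.

The third is the slab

$$l=N^{-1/2}\sum_k\zeta_1(k\cdot u_1/N)\prod_{i\ge2}\eta(k\cdot u_i)\,e_k(\cdot-y).$$

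Here $U$ and $y$ are independent and uniform. The function $0\le\zeta_1\le1$ is smooth, supported in $[1/2,4\sqrt d]$ and equal to $1$ on $[1,3\sqrt d]$.

For $|k|\asymp N$, the ray $\mathbb R_+u_1$ passes within any fixed positive distance of $k$ with probability $\asymp N^{1-d}$. Also, the spectrum of $l$ has $O(N)$ points. Hence $l$ is admissible and $|\langle G_x,l\rangle|\ll N^{(1-d)/2}$. Poisson summation gives $\|l\|_1\ll N^{-1/2}$. So $\|l\|_p\ll N^{-\gamma}$ and $\|l\|_U\ll N^\kappa$.

*Choice of $V$.* The function $t\mapsto\mathbb EH(G_x,t)$ is continuous and vanishes at $0$. It is at least $A$ for $t\ge\sqrt B\|G_x\|_2$. Fix $\varepsilon\in(0,A)$ so small that $\sqrt\varepsilon$ can be absorbed in the left side of (10), for both the exponential and the slab. Choose $t$ with $\mathbb EH(G_x,t)=\varepsilon$, and set $V=N^dt^2\ll N^d$.

Some spike has $H(G_x,t)\ge\varepsilon$, and its Besov norm is $\ll N^{d\kappa}$. So (7) gives (a).

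Apply (10) with $f_1=G_x$, $t_1=t$ and $t_2=C\mu/t$, where $C$ is large. We obtain $\mathbb EH(f_2,t_2)\gg1$. By (7), some realization of $f_2$ has coefficient tail $\gg1$ for $m\le ct^2/\mu^2$. The exponential gives (c), and the slab gives (d).

For (b), let $S=\lceil V\rceil$ and $f=S^{-1/2}\sum_{i=1}^S\epsilon_iG_{x_i}$, with independent signs and independent uniform points. For $\varphi\in\Phi$ put

$$Y_\varphi=\frac{N^d}{S}\sum_{i=1}^S\min\{|\langle G_{x_i},\varphi\rangle|^2,t^2\}.$$

This is a sum of independent variables in $[0,1]$. We have $\mathbb EY_\varphi\le B$ and $\sum_\varphi\mathbb EY_\varphi=\varepsilon N^d$. By (8) and (9), $\mathbb EH(f,N^{-d/2})\gg1$. So for $m\le cN^d$ the mean square of the coefficient tail of $f$ is $\gg1$.

Since $L_p$ has type $p$, we have $\mathbb E\|f\|_p^2\ll(S/N^d)^{2\gamma}$. The mean square of the Besov norm of $f$ is therefore $\ll N^{2d\kappa}S^{2\gamma}$. The tail is at most $E_m$ times this norm, which proves (b). ∎

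**Proof of Theorem 2:** Put $v=\max\{1,\limsup_{N}\log_NV\}\le d$. This number depends only on $\Phi$. Assume $E_m\ll(m+1)^{-b}$ with $b>0$.

Since $V\le N^{v+o(1)}$, parts (a) and (b) of Lemma 4 give $b(d-v)\le d\kappa$ and $db\le d\kappa+\gamma v$.

If $v>1$, then $V=N^{v+o(1)}$ along a subsequence. Parts (c) and (d) then give $bv\le r$ and $b(v-1)\le\kappa$. If $v=1$, these two inequalities also hold, because $b\le\kappa+\gamma/d<r$. Thus $b\le\beta_v(p,r)$. ∎

**Proof of Theorem 3:** Write $\beta=\beta^*$ and $v=v^*$.

In the first case $\beta\le\gamma$, $\kappa=\beta(v-1)$ and $d\kappa=\beta(d-v)$. Hence $r=\kappa+\gamma\ge\beta v$ and $d\kappa+\gamma v\ge d\beta$, so $\beta_v=\beta$. For each large $N$, apply Lemma 4(a) with $m=\lfloor cN^{d-v}\rfloor$ if $V\le N^v$. Otherwise apply (d) with $m=\lfloor cN^{v-1}\rfloor$. Either way $E_m\gg m^{-\beta}$.

In the second case $\beta$ is the positive root of $x^2-\kappa x-\gamma r/d$. This polynomial is negative at $\gamma$ and positive at $r$. So $\gamma<\beta<r$ and

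$$\beta=r/v=\kappa+\gamma v/d,$$

which gives $1<v<d$. Moreover $\kappa=\beta v-\gamma\ge\beta(v-1)$ and $d\kappa=d\beta-\gamma v\ge\beta(d-v)$, so again $\beta_v=\beta$. Apply (b) with $m=\lfloor cN^d\rfloor$ if $V\le N^v$, and (c) with $m=\lfloor cN^v\rfloor$ otherwise. Again $E_m\gg m^{-\beta}$.

This proves the lower bound, and Theorem 1 gives the upper bound.

In both cases, the minimum in (1) is attained at $v^*$ by a strictly increasing and a strictly decreasing function of $v$. So $v^*$ is the only maximizer of $\beta_v$. The identities above also give

$$\max\Big\{\frac r\gamma,\frac{2d}{d+1}\Big\}=\frac{v^*(d-v^*)}{d(v^*-1)} .$$

Different values of the left side thus require different $v^*$. The last assertion follows from Theorem 2. ∎

We turn to curvilinear coordinates. The next lemma is a periodic version of the almost diagonal estimates of Smith [14] and of Candès and Demanet [2].

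**Lemma 5.** *Let $\alpha=1/2$, $\Gamma\in\mathcal G$, $\lambda=(j,\omega,x)$ and $\lambda'=(j',\omega',x')$. Let $x^*=\Gamma^{-1}(x)$, and let $\omega^*$ be the unit vector in the direction of $\Gamma'(x^*)^T\omega$. Put*

$$R=1+2^{j'/2}\min_\pm|\omega'\pm\omega^*|,\qquad\Delta(\lambda,\lambda')=2^{|j-j'|}R\,\varrho_{j',\omega'}(x'-x^*).$$

*Then $|\langle\psi_\lambda\circ\Gamma,\psi_{\lambda'}\rangle|\ll\Delta(\lambda,\lambda')^{-n}$ for every $n$.*

**Proof:** Write $D,D_*,D'$ for the dilations of $(j,\omega)$, $(j,\omega^*)$, $(j',\omega')$. Put

$$F(y)=D\big(\Gamma(x^*+D_*^{-1}y)-x\big).$$

Then $F(0)=0$. The matrix $F'(0)$ is bounded, because $\Gamma'(x^*)$ maps $(\omega^*)^\perp$ to $\omega^\perp$. The derivatives of order $n\ge2$ are $\ll2^{j-nj/2}\le1$. The same holds for $F^{-1}$, so $|y|\ll1+|F(y)|^2$.

Composition with $F$ therefore preserves bounded subsets of the Schwartz space. Hence $\psi_\lambda\circ\Gamma$ is a bump at $(j,\omega^*,x^*)$, with some profile $b$. Likewise $|\det(\Gamma^{-1})'|\,\psi_{\lambda'}\circ\Gamma^{-1}$ is a bump of scale $j'$.

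Up to a bounded factor, the inner product equals

$$2^{-v(j+j')/2}\sum_k\hat b(D_*^{-1}k)W_{j',\omega'}(k)e_k(x'-x^*).$$

If $j'>j$, then $|D_*^{-1}k|\gg2^{j'-j}$ in this sum. So the inner product is $\ll2^{-n|j-j'|}$ for every $n$. For $j'<j$ the same bound follows by changing variables and using the second bump. For $j'=j$ it is trivial.

Next, $\|D_*^{-1}D'\|\ll2^{|j-j'|}R$, and $1+|D_*^{-1}\xi|\gg2^{-|j-j'|}R$ on the support of $W_{j',\omega'}$. So any fixed $C^l$ norm of $\hat b(D_*^{-1}D'\cdot)W_{j',\omega'}(D'\cdot)$ is $\ll2^{C|j-j'|}R^{-n}$, with $C=C(l,n)$. By Poisson summation, the inner product is

$$\ll2^{C_n|j-j'|}\big(R\,\varrho_{j',\omega'}(x'-x^*)\big)^{-n}.$$

Take the geometric mean of this bound and the previous one, with the exponent in the previous one sufficiently large. ∎

For the lower bound write $x=(x_1,\bar x)$. Let $z=(a_2,\dots,a_d,\rho)$ be uniform in $[0,1]^d$, and put

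$$u_z(\bar x)=\varepsilon_0\sum_{i=2}^d(a_i\sin x_i+\rho\cos x_i).$$

For small fixed $\varepsilon_0>0$, the maps $\Gamma_z(x)=(x_1+u_z(\bar x),\bar x)$ belong to $\mathcal G$. Let $\chi(\bar x)$ be a product of smooth real functions supported in $[-1,1]$, with $\|\chi\|_2=1$. Define

$$\mathcal W_zg=(g\otimes\chi)\circ\Gamma_z .$$

For given $N$, we regard $\mathcal W_z$ as an isometry from $\operatorname{span}\{e^{int}:N\le n\le4N\}$ into $L_2(\mathbb T^d)$.

**Lemma 6.** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending on $\Phi$ only through $B$, such that for all $N$, with $t^2=C_\varepsilon N^{-(d-1)/2}$,*

$$\sum_\varphi\mathbb E\,\|\mathcal W_z^*\varphi\|^2\,1_{\{\|\mathcal W_z^*\varphi\|>t\}}\le\varepsilon N .$$

**Proof:** The operator $\mathcal W_z^*\mathcal W_{z'}$ is diagonal, with entries $\int\chi^2e^{in(u_{z'}-u_z)}$. Substitute $y_i=\sin x_i$. In each variable the phase then has second derivative of modulus $\gg N|\rho-\rho'|$. Van der Corput's lemma [15, Ch. VIII] bounds each one-dimensional factor by $C(N|\rho-\rho'|)^{-1/2}$. This gives the first of the estimates

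$$\|\mathcal W_z^*\mathcal W_{z'}\|\ll(N|\rho-\rho'|)^{-(d-1)/2},\qquad\int\|\mathcal W_{a,\rho}^*f\|^2da\ll N^{1-d}\|f\|_2^2 .\tag{11}$$

After the same substitution, the $n$-th coefficient of $\mathcal W^*_{a,\rho}f$ is a Fourier transform evaluated at $n\varepsilon_0a$. So the second estimate follows from Plancherel's theorem.

Fix $\varphi$. Put $b(z)=\mathcal W_z^*\varphi\,1_{\{\|\mathcal W_z^*\varphi\|>t\}}$, $X=\mathbb E\|b\|^2$ and $F=\mathbb E\,\mathcal W_zb(z)$. Then $X=\langle F,\varphi\rangle$ and $\mathbb E\|b\|\le X/t$.

Expand $\|F\|_2^2$ as an integral over $z,z'$. Where $|\rho-\rho'|\le\varepsilon_1$, use the dual form of the second estimate in (11). Elsewhere use the first. This gives

$$\|F\|_2^2\le C\varepsilon_1N^{1-d}X+\mu X^2/t^2,\qquad\mu=C(N\varepsilon_1)^{-(d-1)/2}.$$

Take $t^2=4B\mu$, and let $P_L$ project onto the frequencies $|k|\le LN$. We have

$$X\le\|P_L\varphi\|_2\|F\|_2+X^{1/2}\big(\mathbb E\|\mathcal W_z^*(1-P_L)\varphi\|^2\big)^{1/2}.$$

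Since $\|P_L\varphi\|_2^2\le B$, the term containing $\mu$ contributes at most $X/2$. Hence

$$X\ll\varepsilon_1N^{1-d}\|P_L\varphi\|_2^2+\mathbb E\|\mathcal W_z^*(1-P_L)\varphi\|^2 .$$

Now $\sum_\varphi\|P_L\varphi\|_2^2\ll(LN)^d$. Since $\|\nabla\mathcal W_zg\|_2\ll N\|g\|_2$, the squared Hilbert–Schmidt norm of $(1-P_L)\mathcal W_z$ is $\ll N/L^2$. Therefore $\sum_\varphi X\ll(\varepsilon_1L^d+L^{-2})N$. Choose $L$ large, and then $\varepsilon_1$ small. ∎

**Proof of Theorem 4:** *Upper bound.* If $p\ge2$, replace $p$ by a number slightly below $2$. This enlarges the class and changes neither $\beta$ nor $L_\beta$. So assume $p<2$, and let $v=(d+1)/2$. Then $\beta_v=\beta$, because $v^2\ge d$ and $d-v=v-1$.

For $f\in MB^r_{p,\theta}$ we have $\Theta(f\circ\Gamma)=\mathcal M\Theta f$, where $\mathcal M$ is the matrix in Lemma 5. It is bounded on $\ell_2$. By (2), for each $\lambda$ there are $O(2^{2dh})$ indices $\lambda'$ with $\Delta(\lambda,\lambda')\le2^h$. So the columns of $\mathcal M$ are bounded in $\ell_\tau$, and $\mathcal M$ is bounded on $\ell_\tau$, for every $0<\tau\le1$.

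Let $c'$ consist of the $m$ largest entries of $\Theta f$, and take $1/\tau>\beta+1$. Theorem 1 gives $\|c'\|_\tau\ll m^{1/\tau-1/2-\beta}L_\beta(m)$. By Stechkin's inequality,

$$\sigma_m(\mathcal M\Theta f)\ll m^{1/2-1/\tau}\|c'\|_\tau+\sigma_m(\Theta f)\ll m^{-\beta}L_\beta(m).$$

Lemma 3 transfers this bound to $\mathcal B_v$.

*Lower bound.* Take finitely many powers of two $N$, and integers $1\le n_N\le N$ with $\sum_N n_N/N\le2$. Put $M=\sum_Nn_NN^{(d-1)/2}$. With $z$, uniform points $y_N\in\mathbb T$ and signs $\epsilon_{N,i}$ all independent, define

$$g_{N,i}=g_N(\cdot-y_N-2\pi i/n_N),\qquad f=\sum_NN^{(d-1)/4}\sum_{i=1}^{n_N}\epsilon_{N,i}\mathcal W_zg_{N,i}.$$

By the decay of $g_N$, the system $(g_{N,i})_i$ has Bessel bound $O(1)$, and $\|\sum_i\pm g_{N,i}\|_p\ll n_N^{1/p}N^{1/2-1/p}$. Hence $f\in CK\,\mathbf C^r_{p,\theta}$, where

$$K=\big\|\big(n_N^{1/p}N^{r+1/2-1/p+(d-1)/4}\big)_N\big\|_{\ell_\theta}.$$

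Apply Lemma 6 with $\varepsilon=A/2$. If $\|\mathcal W_z^*\varphi\|\le t$ at the scale $N$, put

$$Y_{N,\varphi}=N^{(d-1)/2}\sum_i|\langle\mathcal W_zg_{N,i},\varphi\rangle|^2,$$

and otherwise put $Y_{N,\varphi}=0$. The Bessel bound gives $Y_{N,\varphi}\ll1$.

The mean of $|\langle\mathcal W_zg_{N,i},\varphi\rangle|^2$ over $y_N$ is at most $\|\mathcal W_z^*\varphi\|^2/N$. Together with the lower frame bound and Lemma 6, this gives

$$\mathbb E(Y_{N,\varphi}\mid z)\ll\frac{n_N}N,\qquad\sum_\varphi\mathbb EY_{N,\varphi}\ge\frac A2\,n_NN^{(d-1)/2}.$$

Given $z$, the variables $Y_{N,\varphi}$ are independent in $N$. So (8) and (9) give $\mathbb EH(f,1)\gg M$. By (7),

$$E_m(\mathbf C^r_{p,\theta},\Phi)\gg M^{1/2}/K\qquad\text{for }m\le cM .$$

We make three choices, each arranged so that $m\le cM\ll m$.

- One $N$, with $n_N=N$. Then $M^{1/2}/K=N^{-r}\asymp m^{-2r/(d+1)}$.
- For $p<2$, one $N$, with $n_N=1$. Then $M^{1/2}/K=N^{-\kappa}\asymp m^{-2\kappa/(d-1)}$.
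- If $\beta=\gamma$, then $\kappa=(d-1)\gamma/2$. Take all $N$ between $n^{2/(d+1)}$ and $n^{2/(d-1)}$, with $n_N=\lfloor nN^{-(d-1)/2}\rfloor$. Then $M\asymp n\ln n$ and $K\ll n^{1/p}(\ln n)^{1/\theta}$. So $M^{1/2}/K\gg m^{-\gamma}(\ln m)^{1/p-1/\theta}$.

Together these prove the lower bound, in particular for $\Phi=\mathcal B_v$. ∎

**Proof of Theorem 5:** As before we may assume $p<2$. Call a sequence *regular* if it is a sum of pieces $c^\iota$ with the following properties. Each $c^\iota$ is supported on an $N_\iota$-thin set of one scale $j_\iota$. With $T_\iota=2^{vj_\iota}N_\iota$,

$$\|c^\iota\|_1\ll w_\iota T_\iota^{1/2-\beta},$$

where the weights $0<w_\iota\le1$ satisfy (5) with $j_\iota,T_\iota$ in place of $J(s),Z_s$.

*The sequence $c=\Theta(1-\Pi)f$ is regular.* For $f\in MB^r_{p,\theta}(U)$, split each $c^s$ by scales. Since $\beta>\gamma$, Lemma 2 and Hölder's inequality show that $\Theta f$ is regular.

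The matrix $\mathcal M$ preserves regularity. To see this, split it into parts $\mathcal M_h$ according to $2^h\le\Delta<2^{h+1}$. The $\ell_1$ operator norm of $\mathcal M_h$ is $\ll2^{-nh}$ for every $n$, and $\mathcal M_h$ changes scales by at most $h$.

A given cell of scale $j'$ receives entries from $O(2^{Ch})$ cells of scale $j$. Within one packet, $\omega^*$ varies by $O(2^{-j/2})$, so the packet contributes to $O(2^{Ch})$ directions. Hence each single-scale part of $\mathcal M_hc^\iota$ is supported on an $O(2^{Ch}N_\iota)$-thin set. Give it the weight $2^{-h}w_\iota$. Since $j_\iota$ and $\log_2T_\iota$ change by $O(1+h)$, (5) persists.

Finally, $\|\hat f(k_i)\Theta e_{k_i}\|_1\ll2^{(v/2-r)i}\le(2^{vi})^{1/2-\beta}$ by Lemma 3. So $\Theta\Pi f$ is regular with weights $1$. Thus $c$ is regular for both classes.

*The size of $z$.* Put $\vartheta=1/(2\beta+1)$ and $a=\vartheta/3$. Fix $j,l$. By (5), for small $c_1>0$ the pieces of scale $j$ with $N_\iota\le c_12^lw_\iota^a$ together meet fewer than $2^l$ packets in each cell. By the ranking, $a_{j,l}$ is at most the sum of $\|c^\iota\|_1$ over the other pieces of scale $j$. For those pieces, $T_{j,l}\ll T_\iota w_\iota^{-a}$.

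The expression defining $K_{j,l}$ is subadditive in $a_{j,l}$. For a fixed value of that argument, it grows geometrically with $l$. Therefore, at $z=n^{-\beta-1/2}$,

$$\sum_{j,l}K_{j,l}\ll n\sum_\iota\min\Big\{w_\iota^{-a}\frac{T_\iota}n,\ w_\iota^{(2-a)/3}\Big(\frac{T_\iota}n\Big)^{-2(\beta-1)/3}\Big\}.$$

For $T_\iota\ge n$ use the second term, recalling that $\beta>1$. For $T_\iota<n$ use the geometric mean with weights $1-\vartheta$ and $\vartheta$, which is at most $w_\iota^a(T_\iota/n)^{2/3}$. By (5) the right side is $\ll n$. Taking $n$ to be a small multiple of $m$ shows that the algorithm is well defined and selects $z\ll m^{-\beta-1/2}$.

*The error.* The expected number of nonzero entries of $\tilde c$ is at most $\sum K_{j,l}\le m/4$. So with probability at least $3/4$ there are at most $m$ of them. In that event $A(m)f\in\Sigma_{Cm}(\mathcal B_v)$ by Lemma 1.

The variables $\xi_\lambda=c_\lambda-\tilde c_\lambda$ are independent and centered. They vanish outside the rounded groups. On a rounded group, $|\xi_\lambda|\le t_{j,l}$ and $t_{j,l}^2T_{j,l}=z^2K_{j,l}$. Summing over these groups and using (3), we get

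$$\|\xi\|_2^2\ll m^{-2\beta},\qquad\sum_{j,l}t_{j,l}^2\sum_{\lambda\in\Lambda_{j,l}}|\psi_\lambda(y)|^2\ll m^{-2\beta}\quad\text{for all }y .$$

Put $g=\sum\xi_\lambda\psi_\lambda$. Hoeffding's inequality and Fatou's lemma give $\mathbb E\int\exp(c_2m^{2\beta}|g|^2)\le2$ for some $c_2>0$. With probability at least $3/4$ the integral is at most $8$. Then $\|g\|_q\ll\sqrt q\,m^{-\beta}$ for all $2\le q<\infty$.

The difference $I_0\xi-g=-\Pi g+S_1(1-P)\xi$ is a series in the lacunary exponentials $e_{k_i}$, with $L_2$ norm at most $2\|\xi\|_2$. Such series satisfy $\|\cdot\|_q\ll\sqrt q\,\|\cdot\|_2$ [19, Ch. V]. Finally,

$$f-A(m)f=I_0\xi+\sum_{i>\sqrt m}\hat f(k_i)e_{k_i},$$

and the last sum has uniform norm $\ll2^{-r\sqrt m}$. The theorem follows. ∎

## 4. Acknowledgements

Several devices are borrowed. The frame $\Psi_v$ combines the $\alpha$-scaling of [8] with the wrapping method of [3]. The passage to $\mathcal B_v$ combines Naimark's dilation with Pełczyński's decomposition method [12]. Inequality (10) is an averaged relative of the uncertainty principles of [6, 7]. Lemma 6 uses the Halász–Montgomery duality argument. Coefficient budgets for blocks come from [1, 18], and random rounding in $L_q$ goes back to Makovoz [11].
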